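# Unmixing Rough Gaussian Processes: Spatial Clustering Without Separation, Derivatives or Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian Process Spatial Clustering groups locations by the function that links their covariates to a response. Its guarantee requires that these functions never meet and that the labels are nearly correct already. Other work on mixtures of regressions resolves crossings through derivatives or unequal mixing weights. Neither is available when balanced clusters follow a rough kernel such as the exponential, and with one covariate the clusters then cannot be recovered. We prove that a second covariate removes this obstruction. For any fixed number of clusters and a broad class of kernels, including every Matérn kernel, the unlabelled union of the graphs determines the functions almost surely. A polynomial-time algorithm recovers them from perturbed data with no initial labels. For Matérn smoothness $0<\nu\le1$ it loses only logarithmic factors in the uniform norm. From $n$ noiseless observations with $p\ge2$ covariates, it attains the minimax misclassification rate $n^{-\nu/p}$ up to logarithms, over arbitrary spatial partitions. We also obtain polynomial rates under Gaussian noise.

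## 1 Introduction

Two census tracts can have the same pollution and income levels and still differ in how these relate to an outcome. Finding the tracts that share a relationship is a clustering problem in which the clusters may be scattered across the map. Anonymous (n.d.) models it by observations $(s_i,x_i,y_i)$, where the location $s_i$ selects one of $L$ unknown functions and $y_i$ is the value of that function at the covariate $x_i$. That paper's algorithm, Gaussian Process Spatial Clustering (GPSC), alternates between fitting a Gaussian process (GP) to each cluster and reassigning observations. The question behind it is whether the functional relationships alone determine the clusters.

The difficulty lies where the functions cross. The pairs $(f_1,f_2)$ and $(\min(f_1,f_2),\max(f_1,f_2))$ have the same union of graphs, so something must indicate which sheet continues which. Theorem 3.3 of Anonymous (n.d.) avoids the issue. It concerns one step from nearly correct labels and needs $\inf_x|f_j(x)-f_k(x)|>0$, which fails in that paper's first two simulations. Huang et al. (2013) allow crossings of differentiable curves with different slopes, and Kitamura & Laage (2018) use a related non-parallel condition. Aragam & Yang (2023) allow countably many crossings and an unknown noise law, and distinguish the curves by unequal constant mixing weights. Lázaro-Gredilla et al. (2012) fit overlapping mixtures of GPs variationally, without a recovery theorem.

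These results leave out standard models of spatial statistics (Stein, 1999). Matérn fields of smoothness $\nu\le1$ are not differentiable, and for $\nu<1$ they meet along fractal sets. Cluster proportions may be equal or may vary with $x$. With one covariate and the exponential kernel, the problem has no solution: exchanging two paths after they meet preserves their joint law.

The closest positive result that we know is for the Brownian sheet. In an appendix to Dalang & Mountford (2003), Walsh shows that its absolute value determines it up to sign. This amounts to unmixing two sheets that are observed exactly and everywhere.

We show that unmixing is possible in general from dimension two on, and that it is stable. The reason is topological. On a line, a tiny excursion of $f_1-f_2$ can separate two points. In the plane, an excursion that separates two large sets must itself be large. We prove that there are only finitely many large excursions and that neighbouring ones have opposite signs. Crossings can therefore be counted by parity. A packing argument lets us avoid the places where several crossings occur at once.

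The contributions are 1) identifiability of mixtures of arbitrarily rough GPs when $p\ge2$, 2) a polynomial-time algorithm that is stable up to logarithms for non-differentiable Matérn fields, and 3) clustering rates, with a lower bound that matches in the noiseless Matérn case. All proofs are in Appendix C.

## 2 Model

### 2.1 Gaussian Process Mixtures

Let $\Omega=[0,1]^p$ and $L\ge2$. Let $f=(f_1,\dots,f_L)$ be a continuous, jointly Gaussian field on $\Omega$ with covariance kernel $K$. Its components need not be centred, stationary or independent. Write $\|\cdot\|_K$ for the norm of the reproducing kernel Hilbert space of $K$. Distances and diameters in Euclidean spaces use the maximum norm $|\cdot|$.

Let $\mathcal S_1,\dots,\mathcal S_L$ be any measurable partition of a spatial domain. We observe $(s_i,x_i,y_i)_{i=1}^n$, where

$$y_i=f_{l_i}(x_i)+\tau\epsilon_i,\qquad l_i=j\iff s_i\in\mathcal S_j .$$

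The pairs $(s_i,x_i)$ are i.i.d., the $\epsilon_i$ are i.i.d. standard normal, and these two families and $f$ are independent. Errors are measured up to a permutation $\pi$ of the labels:

$$\operatorname{dist}(\hat f,f)=\min_\pi\max_j\|\hat f_{\pi(j)}-f_j\|_\infty,\qquad \operatorname{err}(\hat l,l)=\min_\pi\frac1n\#\{i:\hat l_i\ne\pi(l_i)\}.$$

Without labels, the data describe the set $V(x)=\{f_1(x),\dots,f_L(x)\}$.

**Definition 2.1.** A *$\delta$-sketch* of $f$ is a map $\hat V$ from $\Omega$ to finite subsets of $\mathbb R$, constant on each pixel of a rectangular grid, such that $\hat V(x)$ is within Hausdorff distance $\delta$ of $V(x)$ for every $x$.

A sketch carries no labels, weights or multiplicities. For a finite set $U$, put

$$\operatorname{sep}_k(U)=\max_{t_1,\dots,t_k\in U}\ \min_{i\ne j}|t_i-t_j| .$$

Let $u=\operatorname{sep}_L(V)$, which is the smallest gap between the $L$ values, and let $v=\operatorname{sep}_{L-1}(V)$. Define $\hat u,\hat v$ from $\hat V$ in the same way. For $L=2$ we set $v=\hat v=\infty$, and conditions on them are void. Then

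$$|\hat u-u|\le2\delta,\qquad|\hat v-v|\le2\delta. \tag{1}$$

Let $\hat y_1(x)\le\dots\le\hat y_L(x)$ attain the maximum defining $\hat u(x)$. If $\hat u(x)>2\delta$, these numbers approximate distinct true values. Hence $\hat y_q(x)$ is within $\delta$ of the value of *rank* $q$, meaning the $q$th smallest.

### 2.2 Clustering by Crossing Parity

The *matching* between two points is the permutation that sends each function's rank at the first point to its rank at the second. Algorithm 1 estimates it along one side of $Q=[0,1]^2$.

Call the integer powers of two *dyadic*. Let $J=\binom{\binom L2}{2}$. Given a dyadic $a_0\le1/2$ and a large integer $A$, set $a_{i+1}=a_i^A$ and

$$(\theta,r,\lambda,\rho,\mu,\eta)=(a_{2J+1},a_{2J+2},\dots,a_{2J+6}).$$

---

**Algorithm 1** Local matching

**Input:** $a_0$ and an $\eta$-sketch on $Q$.

1. Find a simple nearest-neighbour path in $Q\cap r\mathbb Z^2$ from $(0,0)$ to $(1,0)$ with $\hat v\ge\theta/4$ at every vertex. If there is none, return the identity.
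2. For each step $z\to z'$, choose a grid square $W\subset Q$ with side $[z,z']$. A *region* is a connected component of $W\cap\{\hat u>2\eta\}$ that contains a component of $W\cap\{\hat u>6\eta\}$ of diameter at least $\rho$.
3. List the regions met along $[z,z']$ in order, and count the consecutive entries that differ. If the count is odd, exchange the ranks $q,q+1$ for which $\hat y_{q+1}(z)-\hat y_q(z)$ is smallest.
4. Return the composition of these exchanges.

---

Algorithm 2 combines the local answers by voting. It uses exponents $\alpha,\beta$ from Section 3 and constants $B,B',\beta'$ fixed in Appendix C.4. Write $\langle t\rangle$ for the least dyadic number that is at least $t$, let $\mathbf 1=(1,\dots,1)$, and set

$$\Lambda=\langle\log(1/\delta)\rangle,\qquad m=\Lambda^2,\qquad w=\langle(\Lambda^{B'}\delta)^{1/\beta'}\rangle,$$
$$w_1=\langle\Lambda^{4/\beta}(mw)^{\alpha/\beta}\rangle,\qquad R=4mw_1,\qquad a_0=(w/R)^B.$$

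---

**Algorithm 2** Unmixing and clustering

**Input:** $\delta$ and a $\delta$-sketch $\hat V$ on $\Omega$.

1. For each edge of the lattice $\Omega\cap w\mathbb Z^p$, choose a lattice square in $\Omega$ having it as a side. Identify the square with $Q$ and the edge with its bottom side. Run Algorithm 1 on $\Lambda w^{-\beta}\hat V$.
2. Divide $\Omega$ into cells of side $R$. In the cell with lowest corner $x_c$, choose as *anchor* the point maximizing $\hat u$ among $x_c+2iw_1\mathbf 1$, $0\le i<m$.
3. For two cells sharing a face, join their anchors by the lattice path $\Gamma$ that changes one coordinate after another. Compose the local matchings along each path $\Gamma+iw\mathbf 1$, $0\le i<m$, and keep the most frequent result.
4. Name the functions by their ranks at one anchor, and carry the names along a spanning tree of cells. On each cell, let $\hat f_j$ equal the anchor value $\hat y_q$ that is named $j$.
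5. Given observations, apply the GPSC reassignment $\hat l_i=\arg\min_j|y_i-\hat f_j(x_i)|$.

---

The tuning constants depend only on $p,L,\alpha,\beta$. When these are fixed, the running time is polynomial in $1/\delta$ and the input size, since components of unions of pixels are found by graph search.

## 3 Theory

We use the following assumptions, with $0<\alpha\le1$ and $\alpha\le\beta<\infty$.

- **(A1)** Almost surely, $\displaystyle Z:=\sup_{x\ne x'}\frac{|f(x)-f(x')|}{|x-x'|^\alpha\log(e/|x-x'|)}<\infty$.
- **(A2)** Every smooth, compactly supported $h:\mathbb R^p\to\mathbb R^L$ satisfies $\|h|_\Omega\|_K\le C\|h\|_{H^{\beta+p/2}(\mathbb R^p)}$.
- **(A3)** For each $j$, the measure $P(l_1=j,\ x_1\in\cdot\,)$ has a density on $\Omega$ between $c_0$ and $1/c_0$, where $c_0>0$.

Independent Matérn fields of smoothness $\nu$ satisfy (A1) and (A2) with $\alpha=\min(\nu,1)$ and $\beta=\nu$; see Section 4. Positive constants $c,C$ may depend on the law of $f$ and on $p,L,\alpha,\beta,c_0,\tau$. They do not otherwise depend on the partition.

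**Theorem 3.1.** *Let $p\ge2$ and assume (A1)–(A2). There is $\kappa>0$, with $\kappa=1$ when $\alpha=\beta$, such that the following holds for all small $\delta$. With probability at least $1-Ce^{-c\log^2(1/\delta)}$ over $f$, Algorithm 2 applied to every $\delta$-sketch of $f$ returns*

$$\operatorname{dist}(\hat f,f)\le\delta^\kappa\log^C(1/\delta).$$

The errors in the sketch may be chosen by an adversary who knows $f$. When $\alpha=\beta$, removing every label costs only a logarithmic factor, even on the crossing sets.

**Corollary 3.2.** *Let $p\ge2$ and assume (A1)–(A2). Almost surely, the union of the graphs of $f_1,\dots,f_L$ determines these functions up to one permutation. The reconstruction rule depends only on $p,L,\alpha,\beta$.*

We next turn to finite samples. The sketches used below are computed from the data in polynomial time in Appendix C.5.

**Theorem 3.3.** *Let $p\ge2$ and $\tau=0$, and assume (A1)–(A3). For large $n$, Algorithm 2 satisfies*

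$$E\operatorname{err}(\hat l,l)\le n^{-\kappa\alpha/p}\log^Cn .$$

*The same bound holds for $\operatorname{dist}(\hat f,f)$ with probability at least $1-Ce^{-c\log^2n}$.*

With noise, reassignment makes errors even when $f$ is known. The benchmark is then the oracle assignment $l_i^*=\arg\min_j|y_i-f_j(x_i)|$.

**Theorem 3.4.** *Let $p\ge2$, let $\tau>0$ be known, and assume (A1)–(A3). For large $n$, Algorithm 2 satisfies $\operatorname{dist}(\hat f,f)\le n^{-c}$ with probability at least $1-Ce^{-c\log^2n}$, and $E\operatorname{err}(\hat l,l^*)\le Cn^{-c}$.*

*Moreover, let $\tilde f_j(x)$ be the point of $\hat V(x)$ nearest to $\hat f_j(x)$, and let $\pi$ attain $\operatorname{dist}(\hat f,f)$. For each fixed $x$ and $j$,*

$$\tilde f_{\pi(j)}(x)-f_j(x)=O_P\big(n^{-\alpha/(2\alpha+p)}\log^Cn\big).$$

The last display is, up to logarithms, the usual rate for regression on an $\alpha$-Hölder function with known labels.

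For lower bounds, let $s_i$ and $x_i$ be independent and uniform on $[0,1]^2$ and $\Omega$. Define $\mathcal R_n=\inf_{\hat l}\sup E\operatorname{err}(\hat l,l)$, where the supremum is over partitions whose parts have area at least $1/(2L)$. The estimator may use the locations and the law of $f$.

**Theorem 3.5.** *Let $\tau=0$ and let $n$ be large.*

*(a) Under (A2), $\mathcal R_n\ge cn^{-\beta/p}$.*

*(b) If $p=1$ and the $f_j$ are i.i.d. centred GPs with an exponential kernel, then $\mathcal R_n\ge c$.*

Part (a) shows that Theorem 3.3 is optimal up to logarithms when $\alpha=\beta$. Its proof applies even to a rule that classifies one observation after being told all the other labels. Part (b) shows that the condition $p\ge2$ cannot be dropped.

## 4 Applications to Specific Kernels

**Matérn fields.** The Hilbert space of a Matérn kernel of smoothness $\nu$ is $H^{\nu+p/2}$, with an equivalent norm (Wendland, 2004). This gives (A2). The standard Gaussian modulus of continuity (Adler & Taylor, 2007) gives (A1). Thus the results apply to independent Matérn fields with arbitrary variances, length scales and smoothness parameters $\nu_j$, taking $\alpha=\min(1,\nu_1,\dots,\nu_L)$ and $\beta=\max_j\nu_j$.

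For a common smoothness $0<\nu\le1$ and $p\ge2$, we obtain

$$c\,n^{-\nu/p}\le\mathcal R_n\le n^{-\nu/p}\log^Cn .$$

For the exponential kernel, the error is bounded away from zero with one covariate and is $n^{-1/4}$ up to logarithms with two.

**Perturbed deterministic functions.** Adding an $\alpha$-Hölder mean preserves (A1)–(A2). Hence any tuple of Hölder functions, including a pair $(\min,\max)$, becomes recoverable after adding arbitrarily small independent Matérn fields.

**The Brownian sheet.** For two functions on the plane, the crossing set alone carries the ordering.

**Corollary 4.1.** *Let $p=2$ and assume (A1)–(A2). Almost surely, the set $\{f_1=f_2\}$ determines the sign of $f_1-f_2$ up to one global flip.*

A Brownian sheet is a multiple of the difference of two independent sheets. After rescaling, these satisfy (A1)–(A2) on any closed square in the open quadrant, with $\alpha=1/2$ and $\beta=1$. Its zero set and the sign of one excursion therefore determine the signs of all excursions. Dalang & Mountford (2003) proved this for additive Brownian motion. For the sheet, their theorem requires all but finitely many signs to be given.

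## 5 Discussion

For a broad class of GP models with at least two covariates, functional relationships alone determine spatial clusters. For non-differentiable Matérn fields, the noiseless error has the same order, up to logarithms, as in supervised classification. The algorithm never uses the locations, so the guarantees hold however irregular the partition is. They also cover the i.i.d. labels of overlapping GP mixtures.

Two questions remain. We have not determined which Matérn fields on the line can be unmixed. We also do not know the optimal uniform rate under noise.

## A Appendix Overview

Section B lists limitations. Sections C.1–C.3 analyse Algorithm 1, and Section C.4 proves the unmixing theorem. Sections C.5 and C.6 prove the statistical bounds. Section C.7 proves Corollary 4.1.

## B Potential Limitations

The logarithmic exponents are very large and the algorithm has not been implemented, so no claim is made about practical sample sizes. We assume that $L$, $\tau$ and valid exponents $\alpha,\beta$ are known, and that every cluster covers the covariate domain. We do not prove that the original GPSC iteration converges from random labels.

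The squared exponential kernel fails (A2). Its paths are analytic, so in that case identifiability follows from analytic continuation.

## C Proofs

Three of the tools below are standard. Perturbation along the Cameron–Martin space is common in level set percolation (e.g., Muirhead & Vanneuville, 2020). Combining many paths is a basic device of group synchronization (Abbe et al., 2018). The moment estimates in Section C.5 follow Lindsay (1989) and Wu & Yang (2020).

### C.1 Preliminaries

If $\sum_i\|\psi_i\|_K\le1$ for a finite family $(\psi_i)$, then $K-\sum_i\psi_i\otimes\psi_i$ is positive semidefinite. We may therefore realize $f$ as

$$f=f^\circ+\sum_i\xi_i\psi_i,\qquad \xi_i\text{ i.i.d. }N(0,1),\text{ independent of }f^\circ. \tag{2}$$

Let $k_0=\lceil\beta+p/2\rceil$. For smooth $\phi$ supported in $(-2,2)^p$ and $0<t\le1$, assumption (A2) and Sobolev scaling give

$$\|t^\beta\phi((\cdot-x_0)/t)\|_K\le C\|\phi\|_{C^{k_0}}. \tag{3}$$

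Thus $f(x_0)$ contains a summand $N(0,ct^{2\beta}I_L)$ that is independent of the remaining summand and of $f$ outside $x_0+(-2t,2t)^p$, jointly. In particular, $\operatorname{Cov}f(x_0)\succeq cI_L$.

**Definition C.1.** A continuous random field $F:Q\to\mathbb R^L$ is *flexible given* a random element $Y$ if the following holds. For every finite smooth family with $\sum_i\|\psi_i\|_{C^{k_0}([-2,2]^2)}\le1$, we can realize $F=F^\circ+\sum_i\xi_i\psi_i$ with i.i.d. standard normal $\xi_i$ independent of $(F^\circ,Y)$.

In Sections C.2 and C.3, $F$ is flexible and probabilities are conditional on $Y$. Each bound is proved for fixed $F^\circ$, with constants depending only on $\alpha,k_0,L$. Put

$$\gamma=\alpha/2,\qquad d=\lceil3/\gamma\rceil,\qquad [F]=\sup_{z\ne z'}\frac{|F(z)-F(z')|}{|z-z'|^\gamma}.$$

We use two classical facts. First, a left–right path and a top–bottom path in a rectangle intersect. Second, if a closed subset of a closed square separates two points, then one of its components does. This is the Phragmén–Brouwer property (Kuratowski, 1968, §57).

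**Lemma C.2.** *Let $W$ be a closed axis-parallel square and $T\subset W$ a closed set. Let $U,U'$ be connected sets in different components of $W\setminus T$. Then some compact connected $S\subset T$ separates them, and $\operatorname{diam}S\ge\min(\operatorname{diam}U,\operatorname{diam}U')$.*

*Proof.* Take a separating component $S$ of $T$. If its diameter equals the side of $W$, we are done. Otherwise, the complement in $W$ of its bounding rectangle is a union of horizontal and vertical strips, with at least one of each. This complement is connected and misses $S$, so it cannot meet both $U$ and $U'$. One of them therefore lies in the bounding rectangle. ∎

### C.2 Two Geometric Estimates

The first estimate says that a long excursion cannot be thin everywhere.

**Lemma C.3.** *Let $W\subset Q$ be a dyadic grid square, $g=F_j-F_k$ with $j\ne k$, $t\in\mathbb R$ and $M\ge1$. Let $\mu\le\rho\le1$ be dyadic. The probability that $[F]\le M$ and some component of $W\cap\{g>t\}$ of diameter at least $\rho$ misses $\mu\mathbb Z^2$ is at most $C(M/\rho)^C\mu$.*

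*Proof.* We may assume that $W$ has side at least $\rho$. Fix $z\in W$ and $H>0$, and let $D$ be the component of $z$ in $W\cap\{g>t\}$, empty if $g(z)\le t$. We first show that

$$P\big(\operatorname{diam}D\ge\rho,\ \ g\le t+H\text{ on }D\big)\le4(H/b)^d,\qquad b=c\rho^{k_0}. \tag{4}$$

On this event $D$ extends at least $\rho/3$ from $z$ in one of four coordinate directions. We treat the direction of increasing first coordinate. Put $c_i=z_1+i\rho/(3d)$. For $1\le i\le d$, choose a smooth $\psi_i\ge0$ that vanishes on $\{x_1\le c_{i-1}\}$, equals $b$ on $\{x_1\ge c_i\}$, and has $C^{k_0}$ norm at most $1/d$. Flexibility gives $g=g^\circ+\sum_i\xi_i\psi_i$.

Let $D_i$ be the component of $z$ in $W\cap\{g>t\}\cap\{x_1\le c_i\}$. Let $E_i$ be the event that $D_i$ meets $\{x_1=c_i\}$ and $g\le t+H$ on $D_i$. Since $D$ is path connected, the event under consideration implies every $E_i$. Also, $E_i$ depends only on $\xi_1,\dots,\xi_i$.

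Fix $\xi_1,\dots,\xi_{i-1}$, and suppose that $E_i$ holds for two values $\xi<\xi'$ of $\xi_i$. The set $D_i$ grows with $\xi_i$. So a point of $D_i\cap\{x_1=c_i\}$ at the value $\xi$ still belongs to $D_i$ at the value $\xi'$, and there $g>t+b(\xi'-\xi)$. Hence $\xi'-\xi\le H/b$. It follows that $P(E_i\mid\xi_1,\dots,\xi_{i-1})\le H/b$, which proves (4).

Now take a component as in the lemma. It is relatively open, so for some dyadic $\sigma\le\mu$ it meets $(\sigma/2)\mathbb Z^2$ and misses $\sigma\mathbb Z^2$. On this component $g\le t+2M\sigma^\gamma$, since otherwise it would contain a segment ending at a point of $W\cap\sigma\mathbb Z^2$. By (4) and $d\gamma\ge3$, the total probability is at most

$$\sum_{\sigma\le\mu\text{ dyadic}}C\sigma^{-2}(2M\sigma^\gamma/b)^d\le C(M/b)^d\mu .\qquad∎$$

The second estimate says that two crossings cannot run together along a long path. Let $G_1,\dots,G_J$ list the fields $(F_i-F_j,\ F_k-F_l)$, one for each choice of two distinct pairs $\{i,j\},\{k,l\}$. Each is the image of $F$ under a linear map onto $\mathbb R^2$.

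**Lemma C.4.** *Let $G$ be one of these fields, $M\ge1$, $0<\theta\le1$, and $\rho\le1$ dyadic. The probability that $[F]\le M$ and $\{|G|<\theta\}$ contains a path of diameter at least $\rho$ is at most $C(M/\rho)^C\theta^{1/5}$.*

*Proof.* Such a path crosses one of $4/\rho$ fixed horizontal or vertical strips of width $\rho/2$. Consider one vertical strip, and let $t$ be the affine function of the first coordinate that runs from $0$ to $1$ across it. With $b=c\rho^d$, flexibility gives

$$G=G^\circ+h,\qquad h(t)=b\sum_{i=0}^{d-1}\xi_it^i,\qquad\xi_i\text{ i.i.d. }N(0,I_2).$$

Fix $G^\circ$. Call $h$ *successful* if $[G^\circ+h]\le2M$ and $\{|G^\circ+h|<\theta\}$ contains a left–right path in the strip. Let $P_0$ be the probability of success.

Put $N=\lceil\theta^{-1/5}\rceil$ and $\sigma=2M(d/N)^\gamma+2\theta\le CMN^{-\gamma}$. Draw $N^2$ independent copies of $h$. Let $\mathcal B$ be the event that two of the copies, $h$ and $h'$, satisfy either

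1. $|h(t)-h'(t)|\le2\theta$ for some $t\in[0,1]$, or
2. $|h(i/d)-h'(i/d)|\le\sigma$ for all $i=1,\dots,d$.

For the first possibility, condition on the nonconstant coefficients. The constant coefficient of $(h-h')/b$ must then lie within $2\theta/b$ of a planar curve of bounded expected length. This has probability at most $C\theta/b$. The second possibility has probability at most $C(\sigma/b)^{2d}$, since the Vandermonde matrix is invertible. As $2d\gamma\ge5$,

$$P(\mathcal B)\le CN^4\big(\theta/b+(\sigma/b)^{2d}\big)\le C(M/b)^{2d}/N.$$

We claim that outside $\mathcal B$ at most $N$ copies are successful. Suppose that $N+1$ are, and choose a crossing path for each. The paths are disjoint, because the first possibility does not occur.

Order the paths by their lowest points on a vertical line. This order does not depend on the line. Indeed, if two paths appeared in both orders, each could be joined to the bottom of the strip without meeting the other. One of them can also be joined to the top, along the left side, without meeting the other. This would give a top–bottom path that avoids a left–right path.

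On each line $t=i/d$, the distances between consecutive lowest points sum to at most $1$. Some consecutive pair of paths, belonging to copies $h,h'$, therefore has lowest points $z_i,z_i'$ within distance $d/N$ on all $d$ lines. Then

$$|h(i/d)-h'(i/d)|\le|(G^\circ+h)(z_i')-(G^\circ+h)(z_i)|+2\theta\le\sigma$$

for every $i$. This is the second possibility, so the claim holds.

Taking expectations gives $N^2P_0\le N+N^2P(\mathcal B)$. Summing over the strips finishes the proof. ∎

### C.3 Correctness of Algorithm 1

**Proposition C.5.** *Let $A$ be large enough, depending only on $\alpha,k_0,L$, and put $M=1/a_0$. There is an event determined by $F$, of probability at most $Ca_0$, outside which the following holds. If $[F]\le M$, then Algorithm 1 returns the true matching for every $\eta$-sketch of $F$.*

*Proof.* Consider the conditions below. In (G3) and (G4), $W$ ranges over the squares of the $r$-grid and $g$ over the differences $F_j-F_k$, $j\ne k$.

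- **(G1)** $u\ge a_0$ at $(0,0)$ and $(1,0)$, and $u\ge\lambda$ on $Q\cap r\mathbb Z^2$.
- **(G2)** For $1\le q\le J$, the set $\{|G_q|<a_{2q}\}$ contains no path of diameter at least $a_{2q-1}$.
- **(G3)** Every component of $W\cap\{g>4\eta\}$ of diameter at least $\rho$ meets $\mu\mathbb Z^2$.
- **(G4)** For $z,z'\in W\cap\mu\mathbb Z^2$, the level $t^*=\sup\{t: z,z'\text{ are connected in }W\cap\{g>t\}\}$ is outside $[-9\eta,4\eta]$.

By flexibility, $g$ contains an independent Gaussian constant of variance bounded below, and adding a constant to $g$ shifts $t^*$ by that constant. Hence (G1) and (G4) fail with probabilities at most $C(a_0+\lambda r^{-2})$ and $C\eta\mu^{-4}$. Lemmas C.4 and C.3 bound the failures of (G2) and (G3) on $\{[F]\le M\}$ by

$$C\sum_q(M/a_{2q-1})^Ca_{2q}^{1/5}\qquad\text{and}\qquad Cr^{-2}(M/\rho)^C\mu.$$

For large $A$, all these bounds are at most $Ca_0$, and also

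$$2Ma_{i+1}^\gamma\le a_i/100\qquad(i\ge0). \tag{5}$$

Assume from now on that $[F]\le M$ and (G1)–(G4) hold.

*Step 1: the lattice path exists.* Let $u'$ be the second smallest of the $L-1$ gaps between consecutive ranks, with $u'=\infty$ if $L=2$. Then

$$u'\le v\le2u'. \tag{6}$$

For the lower bound, delete an endpoint of the smallest gap. For the upper bound, note that deleting one value either leaves one of the two smallest gaps intact or merges them. The gaps between consecutive ranks, and hence $u$ and $u'$, have Hölder constant at most $2M$.

We claim that the open set $O=\bigcup_q\{|G_q|<\theta\}$ contains no path of diameter at least $a_1$. Suppose that a path of diameter at least $a_{2q-1}$ lies in $\bigcup_{q'\ge q}\{|G_{q'}|<\theta\}$. By (G2), it has a point where $|G_q|\ge a_{2q}$. Follow the path from there until it first reaches distance $a_{2q+1}$. By (5), $|G_q|\ge\theta$ on this subpath, so the subpath lies in $\bigcup_{q'>q}\{|G_{q'}|<\theta\}$. Starting from $q=1$, we obtain after $J$ steps a path in the empty set. This proves the claim.

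The closed set $T=\{u'\le\theta/2\}$ lies in $O$. By (G1) and (5), it misses the corner squares of side $a_1$ at $(0,0)$ and $(1,0)$. If it separated them, Lemma C.2 would give a compact connected subset of $O$ of diameter at least $a_1$, and hence such a path in $O$. So a path in $\{u'>\theta/2\}$ joins the two corners. By (1), (5) and (6), all vertices of the grid squares that it meets have $\hat v\ge\theta/4$. They contain the required lattice path.

*Step 2: at most one pair crosses in each square.* Consider a step $z\to z'$ of any path chosen by the algorithm, with square $W$. By (1) and (6), $u'(z)\ge\theta/9$. By (5), every gap varies by at most $\theta/100$ on $W$.

If $u(z)\ge\theta/20$, the ranks are constant on $W$, and $W$ itself is the only region. The step is then correct.

Otherwise, one gap stays below $0.06\theta$ on $W$ and all the others stay above $0.1\theta$. The two ranks adjoining the small gap are occupied throughout $W$ by the same two functions $F_j,F_k$, and no other rank changes. The algorithm identifies these two ranks correctly, since $u(z)\ge\lambda$ and $\eta$ is much smaller than $\lambda$ and $\theta$. With $g=F_j-F_k$, we have

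$$\big|\hat u-|g|\big|\le2\eta\quad\text{on }W. \tag{7}$$

It remains to show that the count is odd exactly when $g(z)g(z')<0$.

*Step 3: consecutive regions have opposite signs.* By (7), $g$ has a constant nonzero sign on each region. Both $z$ and $z'$ lie in regions, since (G1) and (5) give $|g|>8\eta$ within distance $\rho$ of them in $W$.

Let $D\ne D'$ be consecutive in the list. A subsegment $I$ joins them and meets no other region. Suppose that $g$ has the same sign on both, say positive.

By (7), $D$ contains a connected set of diameter at least $\rho$ on which $g>4\eta$. Let $U$ be the component of $W\cap\{g>4\eta\}$ containing it. Then $U\subset D$, again by (7). Define $U'\subset D'$ likewise. By (G3), both $U$ and $U'$ contain points of $\mu\mathbb Z^2$. For such points $t^*\le4\eta$, so (G4) gives $t^*<-9\eta$.

Thus $W\cap\{g\le-9\eta\}$ separates $U$ from $U'$ in $W$. By Lemma C.2, it contains a connected separating set $S$ of diameter at least $\rho$. On $S$ we have $\hat u\ge7\eta$, so $S$ lies in a region where $g$ is negative. The connected set $D\cup I\cup D'$ misses this region and contains $U$ and $U'$. This is a contradiction.

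The sign therefore flips at each change of region, and the parity is correct. ∎

### C.4 Proofs of Theorem 3.1 and Corollary 3.2

Fix $A$ as in Proposition C.5, and set

$$B=\lceil\beta\rceil+p,\qquad A'=BA^{2J+6},\qquad\beta'=\beta+A'(1-\alpha/\beta),\qquad B'=1+A'(5+4/\beta).$$

Let $N=R/w$, so that $a_0=N^{-B}$ and $\eta=N^{-A'}$. For small $\delta$, we have $mw\le w_1\le R\le1$, $N\ge m$, and

$$\Lambda^{4/\beta}w^{\alpha/\beta-1}\le N\le\Lambda^{5+4/\beta}w^{\alpha/\beta-1}.$$

Together with $\delta\le\Lambda^{-B'}w^{\beta'}$, this gives

$$\Lambda^4w^{\alpha-\beta}\le1/a_0,\qquad\Lambda w^{-\beta}\delta\le\eta. \tag{8}$$

In particular, $\delta\le w^\beta\le w^\alpha$.

*Continuity.* Fernique's theorem and (A1) give $P(Z>\Lambda)\le Ce^{-c\Lambda^2}$. On $\{Z\le\Lambda\}$, for $w\le t\le1$ and $|x-x'|\le t$,

$$|f(x)-f(x')|\le\Lambda^3t^\alpha\big(|x-x'|/t\big)^\gamma. \tag{9}$$

*Few edges fail.* For an edge with initial point $x_0$, let $F$ be $\Lambda w^{-\beta}f$ on its square, viewed on $Q$. Extend a perturbation of $F$ to $\mathbb R^p$, constant in the remaining coordinates. Multiply it by a fixed cutoff that equals $1$ on $[-1,1]^p$ and is supported in $(-2,2)^p$. By (2) and (3), for large $\Lambda$ the field $F$ is flexible given $f$ outside $x_0+(-2w,2w)^p$.

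Call the edge *bad* if the exceptional event of Proposition C.5 occurs. By (8) and (9), on $\{Z\le\Lambda\}$ every edge that is not bad receives its true matching, whatever the $\delta$-sketch.

Badness depends only on $f$ on the edge's square. By successive conditioning, $k$ given edges whose initial points are pairwise at distance at least $3w$ are all bad with probability at most $(Ca_0)^k$. Any $m/2$ edges include $k=\lceil m/(2p5^p)\rceil$ such edges. Two adjacent closed cells therefore contain at least $m/2$ bad edges with probability at most

$$(CN^pa_0)^k\le(C/N)^k\le2^{-k}.$$

There are at most $\delta^{-C}$ pairs of cells. With probability at least $1-Ce^{-c\Lambda^2}$, every adjacent pair contains fewer than $m/2$ bad edges.

*Anchors have large gaps.* The candidate anchors of a cell are at least $2w_1$ apart. By (2) and (3), each has $u\ge cw_1^\beta$ with probability at least $1/2$, conditionally on $f$ at the others. With probability at least $1-\delta^{-C}2^{-m}$, every cell has such a candidate. By (1), every chosen anchor then satisfies

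$$u\ge c\Lambda^4(mw)^\alpha-4\delta>3\Lambda^3(mw)^\alpha.$$

By (9), the ranks are constant within distance $mw$ of each anchor. Also $\hat u>2\delta$ at the anchor, so its values $\hat y_q$ are accurate to $\delta$.

*Voting.* The $m$ translated paths lie in the union of the two cells. They are edge-disjoint. Indeed, all edges of $\Gamma$ in a given direction lie on one line, and any other coordinate of such an edge determines the translation. More than half of the paths thus contain no bad edge. Their endpoints are within $mw$ of the anchors, so each of them returns the true matching between the anchors.

The names are therefore consistent across all cells, and (9) gives

$$\operatorname{dist}(\hat f,f)\le\delta+\Lambda^3R^\alpha\le\Lambda^C\delta^\kappa,\qquad\kappa=\frac{\alpha^2}{\beta\beta'}.$$

If $\alpha=\beta$, then $\beta'=\beta$ and $\kappa=1$. This proves Theorem 3.1.

For Corollary 3.2, take $\delta=2^{-k}$ and sample $V$ at the centres of pixels of side at most $\delta^{2/\alpha}$. By (A1), this is almost surely a $\delta$-sketch for all large $k$. By the Borel–Cantelli lemma, the outputs converge uniformly to $f$ as unordered tuples. ∎

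### C.5 Proofs of Theorems 3.3 and 3.4

Call an event *typical* if it fails with probability at most $Ce^{-c\log^2n}$. The bounds $Z\le\log n$ and $\|f\|_\infty\le\log n$ are typical, and we assume them when constructing the sketches.

*The noiseless sketch.* Use pixels of side $h$, where $1/h=\lfloor(n/\log^2n)^{1/p}\rfloor$. Let $\hat V$ be the set of responses observed in each pixel, or $\{0\}$ if there are none. By (A3), typically every pixel contains an observation from every cluster. Then $\hat V$ is a $\delta$-sketch with $\delta=h^\alpha\log^3n$, and Theorem 3.1 gives the stated bound on $\operatorname{dist}(\hat f,f)$.

*The noisy sketch.* Take $1/h=\lceil n^{1/(2\alpha+p)}\rceil$. Let $H_k$ be the rescaled Hermite polynomial with $EH_k(t+\tau\epsilon_1)=t^k$. In a given pixel, let $\hat m_k$ be the average of the $H_k(y_i)$. Let $\omega_j\ge c_0^2/L$ be the conditional probability of label $j$ in that pixel.

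Typically each pixel has at least $ch^{-2\alpha}$ observations. Condition on $f$, truncate at $|\epsilon_i|\le\log n$, and apply Hoeffding's inequality. Typically, for all pixels, all $x$ in the pixel and $0\le k\le2L$,

$$\Big|\hat m_k-\sum_j\omega_jf_j(x)^k\Big|\le h^\alpha\log^Cn.$$

Choose $(\hat\omega_j,t_j)_{j\le L}$ to minimize $\max_{k\le2L}|\hat m_k-\sum_j\hat\omega_jt_j^k|$ over a grid of mesh $1/n$ in $([1/\log n,1]\times[-\log n,\log n])^L$. Put $\hat V=\{t_1,\dots,t_L\}$. Every monic polynomial $q$ of degree at most $2L$ with all roots in $[-\log n,\log n]$ then satisfies

$$\Big|\sum_j\hat\omega_jq(t_j)-\sum_j\omega_jq(f_j(x))\Big|\le h^\alpha\log^Cn. \tag{10}$$

Apply this to $\prod_j(t-t_j)^2$ and to $\prod_j(t-f_j(x))^2$. The Hausdorff distance between $\hat V(x)$ and $V(x)$ is at most $(h^\alpha\log^Cn)^{1/(2L)}$. So Theorem 3.1 applies with $\delta=h^{\alpha/(3L)}$ and gives $\operatorname{dist}(\hat f,f)\le n^{-c}$.

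At a fixed $x$, we have $u(x)>0$ almost surely. With probability tending to one, we can therefore index the $t_j$ so that $|t_j-f_j(x)|\le\delta<u(x)/4$ and $\tilde f_{\pi(j)}(x)=t_j$. Apply (10) to

$$q(t)=(t-f_j(x))\prod_{k\ne j}(t-f_k(x))(t-t_k).$$

Only the term $\hat\omega_jq(t_j)$ survives. Hence $|t_j-f_j(x)|\le(2/u(x))^{2L-2}h^\alpha\log^Cn$, which is the pointwise bound.

*Labels.* Suppose that $\operatorname{dist}(\hat f,f)\le\Delta$, where $\Delta$ is the deterministic bound just obtained. If $\hat l_i\ne\pi(l_i^*)$, then for some $j\ne k$ the residuals $|y_i-f_j(x_i)|$ and $|y_i-f_k(x_i)|$ differ by at most $2\Delta$. Equivalently,

$$|f_j(x_i)-f_k(x_i)|\le2\Delta\qquad\text{or}\qquad|2y_i-f_j(x_i)-f_k(x_i)|\le2\Delta.$$

Given $(l_i,x_i)$, both expressions inside the absolute values are Gaussian with variance bounded below. Thus $E\operatorname{err}(\hat l,l^*)\le C\Delta+Ce^{-c\log^2n}$. When $\tau=0$, we have $l^*=l$ almost surely. ∎

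### C.6 Proof of Theorem 3.5

Divide $[0,1]^2$ into equal squares and assign them independent uniform labels. As the mesh tends to zero, with probability tending to one the partition is admissible and the $s_i$ lie in different squares. It therefore suffices to treat i.i.d. uniform labels that are independent of $(s_i,x_i)_{i\le n}$ and $f$.

An estimator answers the question "is $l_i=l_{i'}$?" wrongly for at most a fraction $2\operatorname{err}(\hat l,l)$ of the pairs. By exchangeability, it suffices to bound from below the error of every test of $l_1=l_2$.

(a) Put $t=n^{-1/p}/8$. With probability at least $1/2$, no other $x_i$ lies within $2t$ of $x_1$. Condition on such a design. By (2) and (3), write $f=f^\circ+\psi\xi$, where $\xi\sim N(0,I_L)$ and $\psi$ is a scalar bump with $\psi(x_1)=ct^\beta$ that vanishes at the other design points.

Reveal $f^\circ$ and $l_2,\dots,l_n$. The only information about $l_1$ is then

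$$y_1\sim N\big(f^\circ_{l_1}(x_1),\,c^2t^{2\beta}\big).$$

Let $j=l_2$ and fix $k\ne j$. For large $n$, the Gaussian variable $f^\circ_j(x_1)-f^\circ_k(x_1)$ has bounded mean and variance between two positive constants. With probability at least $c't^\beta$, it is at most $t^\beta$ in absolute value. In that case, the laws of $y_1$ under $l_1=j$ and $l_1=k$ have total variation distance bounded away from one. Every test therefore errs with probability at least $c''t^\beta$.

(b) Here $f$ is an Ornstein–Uhlenbeck process in $\mathbb R^L$. Let $T=\inf\{x\ge1/3:f_1(x)=f_2(x)\}$. Exchange $f_1$ and $f_2$ after $T$, and exchange the labels $1$ and $2$ of all observations with $x_i>T$. This involution leaves the data unchanged. It preserves the joint law, by the strong Markov property and symmetry.

The event

$$\{T<2/3,\quad x_1<1/3,\quad x_2>2/3,\quad l_1=l_2=1\}$$

has a positive probability that does not depend on $n$. The involution maps it to an event on which $l_1\ne l_2$. Any test errs on one outcome of each corresponding pair. ∎

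### C.7 Proof of Corollary 4.1

Let $g=f_1-f_2$. A constant multiple of $f$ is flexible, and $[f]<\infty$ almost surely. Fix a dyadic $\rho$, and call a component of $\{g\ne0\}$ *large* if its diameter is at least $\rho$. Let $\mu\to0$ and then $M\to\infty$ in Lemma C.3. Almost surely there are finitely many large components. As in (G4), almost surely $t^*\ne0$ for all pairs of rational points, for both $g$ and $-g$.

Call two large components *neighbours* if they lie in a connected set that meets no other large component. This graph is determined by the zero set. To see that it is connected, split the large components into two nonempty classes. A shortest segment between the closures of their unions, possibly a single point, joins two neighbours from different classes.

Suppose that two neighbours have the same sign, say positive. Rational points in them have $t^*<0$, so $\{g\le t\}$ separates them for some $t<0$. By Lemma C.2, a connected subset of $\{g\le t\}$ of diameter at least $\rho$ separates them. It lies in a large negative component, which contradicts their being neighbours.

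The signs of the large components therefore form a proper two-colouring of a connected graph. Such a colouring is unique up to a global flip. Letting $\rho\to0$ determines all the signs. ∎
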